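# Root-$N$ Inference for Optimal Policy Values from a $Q$-Function Model Alone: Sharp Thresholds in Window Length, Entropy and Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for the optimal value of a Markov decision process usually require a model for the $Q$-function together with an accurate occupancy ratio, Bellman completeness, or well-conditioned estimating equations. We determine when the $Q$-model alone is enough.

The data are $N$ independent stationary windows of $T+1$ transitions on a general state space. The optimal $Q$-function lies in a class with entropy exponent $p$. The positive action gaps have margin exponent $\alpha$, and exact ties are unrestricted. The behavior chain has a bounded density after $k$ steps, so its one-step kernel may be singular. For $T+1\ge k$, the minimax exponent is
$$\min\Big\{\frac12,\ \frac1p,\ \frac{1+\alpha}{2+\alpha+p}\Big\}.$$
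When $p<\min(2,\alpha)$, our estimator gives uniformly valid Wald intervals of length $O_P(N^{-1/2})$. Under a unique optimum and an ergodic behavior chain, it also attains the efficiency bound of the stationary model, which we derive. If $T+1<k$ and the overlap constant is below $\gamma^2/4$, where $\gamma$ is the discount factor, then root-$N$ estimation is impossible over Hölder balls of every order.

*Keywords:* Defensive forecasting; non-regular inference; off-policy evaluation; optimal policy; realizability.

## 1 Introduction

The optimal value of a Markov decision process (MDP) measures how much can be gained by improving on current practice. Inference for it from logged data is difficult for two reasons. Ties between actions make the value non-regular (Luedtke and van der Laan, 2016). Also, the value extends over an infinite horizon, whereas each participant is observed for a short time.

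Wei (2025) studies this problem for independent stationary windows of fixed length on a finite state space. That paper characterizes when an efficient influence function exists and proposes a sequential estimator, NSAVE, that remains valid under ties. One motivation is that the earlier SAVE estimator (Shi et al., 2022) needs well-conditioned Bellman equations. NSAVE avoids this condition by estimating the occupancy ratio, and requires the product of the two nuisance errors to be $o(N^{-1/2})$.

Related requirements appear throughout the literature. Efficient off-policy evaluation uses ratio rates or completeness conditions (Kallus and Uehara, 2022; Uehara et al., 2021). Smoothing methods for optimal values also require nuisance rates (Whitehouse et al., 2025; Lu et al., 2026). Van der Laan and Kallus (2026) remove completeness by modeling the ratio itself. On a large state space, these conditions restrict the transition law well beyond what a $Q$-model implies.

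Less is known when only the $Q$-function is modeled. Xie and Jiang (2021) obtain the rate $N^{-1/4}$ for finite classes when the one-step transition density is bounded. Bounded occupancy ratios alone do not give polynomial sample complexity (Foster et al., 2022), and in general trajectory data do not repair this (Jia et al., 2024). Li and Jiang (2026) give data-dependent bounds for a fixed policy by moment matching. A bounded one-step density also excludes a common construction, namely states formed from several lags of a continuous measurement.

We make three contributions.

- **Inference from the $Q$-model alone.** We assume that the behavior chain has a bounded density after $k\le T+1$ steps. We place no smoothness condition on the kernel, the behavior policy or the occupancy ratio, and assume no completeness or invertibility. We obtain uniformly valid root-$N$ Wald intervals, with or without ties, whenever $p<\min(2,\alpha)$.
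- **Sharp thresholds.** We determine the minimax exponent for every $p$ and $\alpha$. We also show that the condition $T+1\ge k$ cannot be shortened by a single transition. For $k\ge2$, episodes and independent transitions can therefore have different minimax rates.
- **Efficiency under stationarity.** We derive the efficiency bound when the initial law is constrained to be stationary, which Wei (2025) leaves open. The same estimator attains it.

The main new tool is a system of history-dependent weights that detects any given error in a $Q$-function (Theorem 3.1). We combine these weights by defensive forecasting (Vovk, Takemura and Shafer, 2005), using the multiplicative update of Cesa-Bianchi, Mansour and Stoltz (2007).

Several other ingredients are borrowed. Balancing over an outcome class follows Hirshberg and Wager (2021) and, for MDPs, Wang, Qi and Wong (2023). Pairwise comparison of $Q$-functions is due to Xie and Jiang (2021). The exponent $(1+\alpha)/(2+\alpha+p)$ arises in classification (Audibert and Tsybakov, 2007). Our lower bounds use moment matching (Lepski, Nemirovski and Spokoiny, 1999) and the hiding of latent states among many copies (Foster et al., 2022; Jia et al., 2024).

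Section 2 states the model and Section 3 constructs the weights. Sections 4 and 5 present the estimator and its guarantees. Section 6 gives the lower bounds. All proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Data Generating Process and Parameter of Interest

The state space $\mathcal S$ is standard Borel, the action set $\mathcal A$ is finite, rewards satisfy $|R|\le1$, and $\gamma\in(0,1)$. An episode is
$$O=(S_0,A_0,R_0,\dots,S_T,A_T,R_T,S_{T+1}).$$
We write $L=T+1$ and $X_t=(S_t,A_t)$. The window length $L$ is fixed as $N\to\infty$.

For a function $f$ on $\mathcal S\times\mathcal A$, put
$$V_f(s)=\max_af(s,a),\qquad \delta_t(f)=R_t+\gamma V_f(S_{t+1})-f(X_t).$$
The optimal $Q$-function $Q^*$ is the bounded solution of $\mathrm E\{\delta_t(Q^*)\mid X_t\}=0$, and $V^*=V_{Q^*}$. The parameter of interest is $\eta^*=\mathrm E\,V^*(S_0)$.

**Assumption 1 (Stationary Episodes).** We observe $N$ i.i.d. episodes of a time-homogeneous MDP under an unknown Markov policy $b$ with $b(a\mid s)\ge\beta>0$. Every $S_t$ has the same law $f_b$.

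Let $\nu$ be the law of $X_t$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\nu$.

**Assumption 2 (Bounded $k$-Step Density).** Under the behavior policy, $\mathrm P(S_k\in\cdot\mid S_0)\le\Lambda f_b$ almost surely.

This condition passes to all larger $k$, and holds with $k=1$ on a finite state space. For another example, let $S_t=(Y_t,\dots,Y_{t-k+1})$, where $Y_{t+1}$ given $X_t$ has a density between $c_1>0$ and $c_2$. Then Assumption 2 holds with $\Lambda=(c_2/c_1)^k$. If $Y_t$ is continuous and $k\ge2$, the one-step kernel is singular with respect to $f_b$.

**Assumption 3 (Model for $Q^*$).** $Q^*$ agrees $\nu$-a.e. with a member of a known class $\mathcal F$ bounded by $1/(1-\gamma)$. For some $p>0$ and every $0<\epsilon\le1$, there is a sup-norm $\epsilon$-net $\mathcal F_\epsilon\subset\mathcal F$ with $\log|\mathcal F_\epsilon|\le C_{\mathcal F}\epsilon^{-p}$.

Let $\Delta(s)$ be the smallest positive value of $V^*(s)-Q^*(s,a)$, with $\Delta(s)=\infty$ when all actions are tied.

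**Assumption 4 (Margin).** For some $\alpha\ge0$ and $C_0\ge1$, we have $f_b(\Delta\le z)\le C_0z^\alpha$ for all $z>0$.

Exact ties may have any probability, and the assumption is vacuous when $\alpha=0$.

Let $\mathcal P$ be the set of laws satisfying Assumptions 1–4 with given constants. Let $\mathcal P_{v_0}$ be its subset with $\operatorname{var}(R_0\mid X_0,S_1)\ge v_0>0$. The symbols $c,C$ denote positive constants depending only on $\gamma,T,|\mathcal A|$ and the constants of the model. All bounds are for sufficiently large $N$.

### 2.2 Scores and Their Bias

A *weight* is a vector $w=(w_0,\dots,w_T)$ in which $w_t$ is a bounded function of $X_0,\dots,X_t$. Given an estimate $\widehat Q$ with greedy policy $\widehat\pi$, consider the score
$$\psi(O)=V_{\widehat Q}(S_0)+\sum_{t=0}^Tw_t\,\delta_t(\widehat Q).\tag{1}$$
Write $g(s,\widehat\pi)=g(s,\widehat\pi(s))$. Define
$$Z(w,g)=g(S_0,\widehat\pi)-\sum_{t=0}^Tw_t\{g(X_t)-\gamma g(S_{t+1},\widehat\pi)\},\qquad \mathcal I(w,g)=\mathrm E\,Z(w,g).$$
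We call $\mathcal I(w,g)$ the *imbalance*. Expectations involving fitted functions are taken over a new episode.

Let $G(s)=V^*(s)-Q^*(s,\widehat\pi)$. Substituting $V_{\widehat Q}=(\widehat Q-Q^*)(\cdot,\widehat\pi)+V^*-G$ into (1) and using $\mathrm E\{w_t\delta_t(Q^*)\}=0$ gives
$$\mathrm E\psi-\eta^*=\mathcal I(w,\widehat Q-Q^*)-\mathrm E\,G(S_0)-\gamma\sum_{t=0}^T\mathrm E\{w_tG(S_{t+1})\}.\tag{2}$$

For a policy $\pi$, let $u^\pi$ be the $\nu$-density of $\sum_{t\ge0}\gamma^t\mathrm P^\pi(X_t\in\cdot)$ with $S_0\sim f_b$. This is the usual occupancy ratio divided by $1-\gamma$. Suppose $k\le L$. Under $\pi$, the law of $S_t$ is at most $\beta^{-t}f_b$ for $t<L$, and at most $\beta^{-L}\Lambda f_b$ for $t\ge L$. Hence
$$0\le u^\pi\le\bar u:=\Lambda\beta^{-L-1}/(1-\gamma).\tag{3}$$
For a function $u$, let $[u]$ denote the weight $w_t=u(X_t)/L$. Telescoping the series that defines $u^{\widehat\pi}$ yields
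$$\mathcal I([u],g)=\mathrm E\big[(u^{\widehat\pi}-u)(X_0)\{g(X_0)-\gamma g(S_1,\widehat\pi)\}\big].\tag{4}$$

## 3 Weights That Detect a Given Error

Throughout Sections 3–5 we assume $L\ge k$. For bounded $g$ and an integer $m\ge1$, put
$$\bar g(s)=\max_a|g(s,a)|,\qquad \|g\|_{[m]}=\mathrm E\max_{i\le m}|g(X^i)|,$$
where the $X^i$ are independent with law $\nu$. This norm lies between $\|g\|_1$ and $\|g\|_\infty$.

Set $\lambda=(1+\gamma)/2$, and fix integers $J\ge2/\beta$ and $H\ge1$ with
$$\lambda(1-e^{-J\beta/2})\ge\gamma,\qquad \lambda^H\Lambda\beta^{-L-1}\le1/2.\tag{5}$$

An *$m$-batch* is a list of $J^Hm$ independent episodes. For each $j=0,\dots,H$, divide it into consecutive blocks of size $m_j=J^jm$. Within each block, share one unit of mass equally among the episodes that maximize $|g(X_0)|$. Let $\chi^i_j$ be the share of episode $i$. Its *knockout weight* is
$$W_t^i[g]=\operatorname{sgn}g(X^i_t)\Big\{\mathbf 1(t=0)\sum_{j<H}(\lambda J)^j\chi_j^i+(\lambda J)^H\chi_H^i(\gamma/\beta)^t\Big\}.\tag{6}$$

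**Theorem 3.1.** For every bounded $g$ and every $m\ge1$, we have $\sum_{i,t}|W^i_t[g]|\le C$. Moreover, for every $i$ and every function $v$ with $|v|\le\bar g$,
$$\mathrm E\sum_{t=0}^TW^i_t[g]\{g(X^i_t)-\gamma v(S^i_{t+1})\}\ \ge\ \frac{\|g\|_{[m]}}{2m}.\tag{7}$$

An error $g$ can escape a one-step Bellman test only if it is matched by a larger error at the next state. The first term of (6) follows such an error into increasingly rare sets. The second follows it along the episode until Assumption 2 spreads it out. Inequality (7) takes the place of a conditioning assumption, and it holds for all $g$.

## 4 Estimation Under Possible Non-Uniqueness

### 4.1 The Challenge and Current Gap

The usual analysis bounds (4) by a product of nuisance errors. Our assumptions provide no rate for estimating $u^{\widehat\pi}$. However, (2) requires balance only in the direction $\widehat Q-Q^*$, which belongs to the known class $\widehat Q-\mathcal F$.

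Theorem 3.1 lets us make the imbalance nonpositive in any one direction. We extend this to the whole class by a sequential betting game. Each direction has a bettor who profits from imbalance, and each round's weight answers the bettors' combined position.

### 4.2 The Knockout Estimator

Set
$$n=\lfloor N/\log N\rfloor,\qquad K=\lfloor\log N\rfloor,\qquad \epsilon=n^{-1/(2+\alpha+p)},\qquad m_*=\lceil\epsilon^{-\alpha}\rceil.$$
Each of Steps 1–4 uses its own sample of $n$ episodes. Fix a refining sequence of partitions that generates the Borel sets of $\mathcal S$, with at most $K$ cells in the $K$th partition. A *step function* is constant on these cells, separately for each action.

**Step 1 (Policy learning).** Split the sample into $m_*$-batches. For $f,f'\in\mathcal F_\epsilon$, let $U(f,f')$ be the average over batches of
$$-\sum_{i,t}W_t^i[f-f']\,\delta^i_t(f).$$
Let $\widehat Q\in\mathcal F_\epsilon$ minimize $\max_{f'}U(f,f')$. Let $\widehat\pi$ be greedy for $\widehat Q$, with a fixed tie-breaking rule.

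**Step 2 (Pilot ratio).** Among step functions $u$ with values in $[0,\bar u]$, let $\widetilde u$ minimize $\sum_E|\mathbb P_nZ([u],\mathbf 1_E)|$. Here $E$ ranges over the products of a cell and an action. The accuracy of this pilot matters only for efficiency.

**Step 3 (Balancing).** Put $\epsilon_l=2^{-l}\epsilon$ for $0\le l\le l_*$, where $l_*$ is the first index with $\epsilon_l\le n^{-1/p}$. Define
$$\mathcal D_0=\{\widehat Q-f:f\in\mathcal F_\epsilon\}\cup\{1\},$$
$$\mathcal D_l=\{(f-f')/\epsilon_l:\ f\in\mathcal F_{\epsilon_{l-1}},\ f'\in\mathcal F_{\epsilon_l},\ \|f-f'\|_\infty\le3\epsilon_l\}\qquad(l\ge1).$$

A *bet* is a triple $(l,g,\vartheta)$ with $g\in\mathcal D_l$ and $\vartheta\in\{\pm\vartheta_02^{-r}:0\le r\le\lceil\log_2N\rceil\}$. We denote it by $h=\vartheta g$. Let $\varpi$ be the law on bets obtained by drawing $l$, $g$ and $\vartheta$ uniformly in turn.

For each $m=1,\dots,K$, play $B=\lfloor n/(J^HK)\rfloor$ rounds, starting from capitals $Y_0(h)=1$. Round $j$ uses a new $m$-batch and sets
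$$g_j=\sum_h\varpi(h)Y_{j-1}(h)\,h,\qquad w^{(j)}=[\widetilde u]+\frac{8\bar u}{\beta}W^1[g_j],$$
$$Y_j(h)=Y_{j-1}(h)\{1+Z(w^{(j)},h)\}.$$
Here $w^{(j)}$ is regarded as a function of the first episode of the batch, with the other episodes held fixed, and $Z$ is evaluated at that first episode. The weights and the sets $\mathcal D_l$ are uniformly bounded, so we can choose the constant $\vartheta_0$ to ensure $|Z(w^{(j)},h)|\le1/2$.

Say that run $m$ *passes* if $\sum_h\varpi(h)Y_B(h)\le N$. Let $\widehat m$ be the largest passing value, or $1$ if none passes. Put $\widehat w=B^{-1}\sum_jw^{(j)}$ for run $\widehat m$, and let $\psi$ be the score (1) with this weight.

**Step 4 (Stationarity adjustment).** For step functions $a_1,\dots,a_L$ on $\mathcal S$ bounded by $K$, put
$$c_a(O)=\sum_{t=1}^L\{a_t(S_t)-a_t(S_0)\}.\tag{8}$$
Each $c_a$ has mean zero. Let $\widehat a$ minimize the sample variance of $\psi-c_a$.

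**Step 5 (Evaluation).** Let $\widehat\eta$ and $\widehat\sigma^2$ be the sample mean and variance of $\psi-c_{\widehat a}$ on the remaining $N'=N-4n$ episodes.

The next two results control the terms of (2).

**Proposition 4.1.** With probability at least $1-1/N$,
$$\|\widehat Q-Q^*\|_2^2\le C(\epsilon^2+\epsilon^{1+\alpha}),\qquad \mathrm E\,G(S_0)\le C\epsilon^{1+\alpha}.$$

**Proposition 4.2.** With probability at least $1-2/N$, for all $l\le l_*$ and $g\in\mathcal D_l$,
$$|\mathcal I(\widehat w,g)|\le C\Big\{\|g\|_2\sqrt{\epsilon_l^{-p}/B}+\epsilon_l^{-p}/B\Big\}.$$

## 5 Inference

### 5.1 Rate and Two-Sided Confidence Interval

**Theorem 5.1.** Let $T+1\ge k$. Then
$$\sup_{P\in\mathcal P}\mathrm E_P|\widehat\eta-\eta^*|\le CN^{-1/2}+C(\log N)^3N^{-\min\{1/p,\ (1+\alpha)/(2+\alpha+p)\}}.$$
If $p<\min(2,\alpha)$, then also
$$\sup_{P\in\mathcal P_{v_0}}\sup_z\Big|\mathrm P\big\{\sqrt{N'}(\widehat\eta-\eta^*)/\widehat\sigma\le z\big\}-\Phi(z)\Big|\to0,\qquad \sup_{P\in\mathcal P}\mathrm E_P\widehat\sigma^2\le C.$$

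Thus the Wald interval has asymptotically exact coverage and root-$N$ length, uniformly over laws with and without ties. For this conclusion $\alpha$ need not be known exactly, since any value above $p$ and at most the true exponent can be used.

**Remark 5.2 (Fixed policies).** For a given policy $\pi$ with $Q^\pi\in\mathcal F$, replace $V_f$ by $\sum_a\pi(a\mid\cdot)f(\cdot,a)$ and $\widehat\pi$ by $\pi$, and tune with $\alpha=2$. Then $G=0$, and the proof goes through without Assumption 4. It gives exponent $\min(1/2,1/p)$, and Wald intervals for every $p<2$.

### 5.2 Trajectory-Level Efficiency under Stationarity

Suppose the optimal action $\pi^*(s)$ is unique for $f_b$-a.e. $s$. Write $u^*=u^{\pi^*}$ and
$$\phi=V^*(S_0)-\eta^*+\frac1L\sum_{t=0}^Tu^*(X_t)\delta_t(Q^*).$$
For finite state spaces, Wei (2025) shows that $\phi$ is the efficient influence function when the initial law varies freely.

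In the *stationary model*, the initial law must be invariant for the behavior chain, and $Q^*$ is unrestricted. We use the standard submodels for Markov chains (Greenwood and Wefelmeyer, 1995). These multiply the law of $(A,R,S')$ given $S$ by $1+\tau h$, where $h$ is bounded and $\mathrm E(h\mid S)=0$, and start from the resulting invariant law.

Let $\mathcal C$ be the closed linear span in $L_2(P)$ of the variables (8) with arbitrary bounded $a_t$. With $\Pi_{\mathcal C}$ the orthogonal projection, put
$$\phi^{\rm st}=\phi-\Pi_{\mathcal C}\phi.$$

**Theorem 5.3.** Let $T+1\ge k$ and $p<\min(2,\alpha)$. At every $P\in\mathcal P$ with an a.e. unique optimal action,
$$\sqrt N(\widehat\eta-\eta^*)=N^{-1/2}\sum_{i=1}^N\phi^{\rm st}(O_i)+o_P(1).$$
If the behavior chain is ergodic, then $\phi^{\rm st}$ is the efficient influence function of $\eta^*$ in the stationary model. The efficiency bound is therefore $\mathrm E\phi^2-\mathrm E(\Pi_{\mathcal C}\phi)^2$.

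## 6 Sharpness of the Conditions

Let $\mathcal S=[0,1]^d$ and $\mathcal A=\{-1,1\}$. Let $\mathcal F$ consist of the functions whose two sections lie in the unit Hölder ball of order $d/p$. This class satisfies the entropy bound in Assumption 3 (van der Vaart and Wellner, 1996, Theorem 2.7.1). Take $\Lambda\ge2$, $\beta\le1/2$ and $C_0\ge4^\alpha$.

**Theorem 6.1.** The bound
$$\liminf_{N\to\infty}\ \inf_{\widetilde\eta}\ \sup_{P\in\mathcal P_{1/2}}\mathrm P\big(|\widetilde\eta-\eta^*|\ge N^{-\theta}\big)\ge\frac12$$
holds in each of the following cases, even if $b$ is known:

(i) $T$ and $k$ are arbitrary, and $\theta>\min\{1/2,\ 1/p,\ (1+\alpha)/(2+\alpha+p)\}$;

(ii) $T+1<k$ and $\theta>\log(2/\gamma)/\log(1/\beta)$.

Part (i) matches Theorem 5.1. The threshold in part (ii) is below $1/2$ exactly when $\beta<\gamma^2/4$, and it tends to zero with $\beta$. The two theorems give the following characterization.

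**Corollary 6.2.** In the setting of this section, suppose $\beta<\gamma^2/4$ and $p\ne\min(2,\alpha)$. An estimator of $\eta^*$ that is root-$N$ consistent uniformly over $\mathcal P$ exists if and only if
$$T+1\ge k\quad\text{and}\quad p<\min(2,\alpha).$$

The laws used for part (ii) have a known, unique optimal policy with action gaps of at least $1/4$. Their occupancy ratios are uniformly bounded, by (3) with $k$ in place of $L$. Hence $\phi$ is uniformly bounded, although root-$N$ estimation is impossible.

The case $T=0$ also covers the auxiliary transition-sampling experiment of Wei (2025), because one observation in that experiment can be formed from two one-step episodes. For $k\ge2$, an influence-function calculation in that experiment therefore does not determine the attainable rate.

## 7 Final Remarks

A model for $Q^*$ supports efficient root-$N$ inference once the window is long enough, the class is small enough, and near-ties are rare enough. On a fixed finite state space, the window length affects only the variance. On a general state space, it can determine the rate.

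The results concern statistical possibility. The estimator searches over nets, requires bounds on $\beta$ and $\Lambda$, and has constants that grow exponentially in $T$ and $1/(1-\gamma)$. We do not claim that it is practical as written. We leave open the boundary $p=\min(2,\alpha)$, the exact exponent for short windows, and the largest $\beta$ for which short windows rule out root-$N$ estimation.

## Appendix A. Technical Proofs in Section 3

**Lemma A.1.** Let $g$ be bounded and $m\ge1$.

(a) If $0\le\xi\le1$ and $\mathrm E\xi\le1/m$, then $\mathrm E\{\xi|g(X_t)|\}$ and $\mathrm E\{\xi\bar g(S_t)\}$ are at most $2\|g\|_{[m]}/(\beta m)$.

(b) If $\|g\|_{[m]}\le r$ with $r>0$, then $\mathrm E(|g(X_0)|-3r)_+\le2r/m$.

(c) For independent $S^i\sim f_b$, we have $\gamma\,\mathrm E\max_{i\le m}\bar g(S^i)\le\lambda\|g\|_{[Jm]}$.

*Proof.* Put $q(z)=\nu(|g|>z)$ and $\bar q(z)=f_b(\bar g>z)$. Overlap gives $\bar q\le q/\beta$. Also,
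$$\|g\|_{[m]}=\int_0^\infty\{1-(1-q)^m\}\,dz\ge\frac12\int_0^\infty\min(1,mq)\,dz.\tag{9}$$

Both expectations in (a) are at most $\int\min(1/m,q/\beta)\,dz$, so (a) follows from (9).

For (b), monotonicity of $q$ and (9) give $\min\{1,mq(z)\}\le2r/z<1$ for $z\ge3r$. Hence $\int_{3r}^\infty mq\,dz\le2r$.

For (c), it suffices to show $\gamma\{1-(1-\bar q)^m\}\le\lambda\{1-(1-q)^{Jm}\}$ at every $z$. If $q\le\beta/2$, this follows from $1-\bar q\ge e^{-2q/\beta}\ge(1-q)^J$. If $q>\beta/2$, the right side is at least $\lambda(1-e^{-J\beta/2})\ge\gamma$. ∎

**Proof of Theorem 3.1.** The first claim follows from $\sum_i\chi^i_j=J^{H-j}$.

All episodes play symmetric roles, so we omit the index $i$. Since $|v|\le\bar g$, the left side of (7) is at least
$$\sum_{j<H}(\lambda J)^j\,\mathrm E\big[\chi_j\{|g(X_0)|-\gamma\bar g(S_1)\}\big]+(\lambda J)^H\,\mathrm E\Big[\chi_H\sum_{t=0}^T(\gamma/\beta)^t\{|g(X_t)|-\gamma\bar g(S_{t+1})\}\Big].$$
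Exchangeability within a block gives
$$m_j\mathrm E\chi_j=1,\qquad m_j\mathrm E\{\chi_j|g(X_0)|\}=\|g\|_{[m_j]},\qquad m_j\mathrm E\{\chi_j\bar g(S_1)\}\le\mathrm E\max_{i\le m_j}\bar g(S_1^i).$$
By stationarity and Lemma A.1(c), the first sum is at least
$$\frac1m\sum_{j<H}\lambda^j\big(\|g\|_{[m_j]}-\lambda\|g\|_{[m_{j+1}]}\big)=\frac1m\big(\|g\|_{[m]}-\lambda^H\|g\|_{[m_H]}\big).\tag{10}$$

The share $\chi_H$ depends on its own episode only through $X_0$. For $1\le t\le T$, overlap therefore gives
$$\mathrm E\{\chi_H|g(X_t)|\}\ge\beta\,\mathrm E\{\chi_H\bar g(S_t)\}.$$
So the positive term at time $t$ dominates the negative term at time $t-1$. For the last negative term, overlap and Assumption 2 give
$$\mathrm E\{\bar g(S_L)\mid X_0\}\le\beta^{-1}\mathrm E\{\bar g(S_L)\mid S_0\}\le\Lambda\beta^{-2}\|g\|_1.$$
The level-$H$ contribution is thus at least
$$\frac{\lambda^H}{m}\big(\|g\|_{[m_H]}-\Lambda\beta^{-L-1}\|g\|_1\big).$$
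Adding (10) and using (5) leaves $(\|g\|_{[m]}-\|g\|_1/2)/m$, which is at least $\|g\|_{[m]}/(2m)$. ∎

## Appendix B. Technical Proofs in Section 4

We use repeatedly that $\log N\le C\epsilon^{-p}$ and $\epsilon^{-p}/n=\epsilon^{2+\alpha}$.

**Proof of Proposition 4.1.** Each $U(f,f')$ averages at least $cn\epsilon^\alpha$ independent variables bounded by $C$. By Hoeffding's inequality and a union bound, with probability at least $1-1/N$,
$$\max_{f,f'}|U(f,f')-\mathrm EU(f,f')|\le C\sqrt{\epsilon^{-p}/(n\epsilon^\alpha)}=C\epsilon.$$

Choose $f^\circ\in\mathcal F_\epsilon$ within $\epsilon$ of $Q^*$. Then $|\delta_t(f^\circ)-\delta_t(Q^*)|\le2\epsilon$ almost surely. Since $W^i_t$ depends only on $X_0^i$, $X^i_t$ and the other episodes, $\mathrm E\{W^i_t\delta^i_t(Q^*)\}=0$. Therefore $|\mathrm EU(f^\circ,f')|\le C\epsilon$ for every $f'$.

For $g=f-f^\circ$, we have
$$-\delta_t(f)=-\delta_t(f^\circ)+g(X_t)-\gamma(V_f-V_{f^\circ})(S_{t+1}),\qquad |V_f-V_{f^\circ}|\le\bar g.$$
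Summing (7) over a batch gives $\mathrm EU(f,f^\circ)\ge\|g\|_{[m_*]}/2-C\epsilon$. On the event above,
$$U(\widehat Q,f^\circ)\le\max_{f'}U(f^\circ,f')\le C\epsilon.$$
Hence $e=\widehat Q-Q^*$ satisfies $\|e\|_{[m_*]}\le C\epsilon$.

Lemma A.1(b) now gives $\mathrm E(|e|-C_1\epsilon)_+\le C\epsilon^{1+\alpha}$ for a constant $C_1$. As $e$ is bounded, the $L_2$ claim follows.

Greediness implies $G\le2\bar e$, and $G>0$ implies $G\ge\Delta$. Consequently,
$$G\le4C_1\epsilon\,\mathbf 1(\Delta\le4C_1\epsilon)+4(\bar e-C_1\epsilon)_+.$$
Assumption 4 and overlap bound its mean by $C\epsilon^{1+\alpha}$. ∎

**Lemma B.1.** Condition on Steps 1 and 2. If $\|\widetilde u-u^{\widehat\pi}\|_1\le\bar u/m$, then run $m$ passes with probability at least $1-1/N$. The hypothesis always holds for $m=1$.

*Proof.* Apply (4) and Lemma A.1(a) with $\xi=|\widetilde u-u^{\widehat\pi}|(X_0)/\bar u$. For every bounded $g$, this gives
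$$\mathcal I([\widetilde u],g)\le4\bar u\|g\|_{[m]}/(\beta m).$$
By linearity of $Z$ in its second argument, the total capital $\sum_h\varpi(h)Y_j(h)$ has increment $Z(w^{(j)},g_j)$. Apply (7) with $v=g_j(\cdot,\widehat\pi)$. Given the earlier rounds, the mean increment is at most
$$\frac{4\bar u\|g_j\|_{[m]}}{\beta m}-\frac{8\bar u}{\beta}\cdot\frac{\|g_j\|_{[m]}}{2m}=0.$$
The total capital is thus a nonnegative supermartingale starting at one, and Markov's inequality applies. The last claim holds because both functions take values in $[0,\bar u]$. ∎

**Proof of Proposition 4.2.** Fix a run and a bet $h$. Let $\mathcal G_j$ be generated by Steps 1 and 2, the earlier rounds, and all but the first episode of batch $j$.

Given $\mathcal G_j$, the variable $Z_j=Z(w^{(j)},h)$ has mean $\mathcal I(w^{(j)},h)$. Its second moment is at most $C\|h\|_2^2$, by boundedness of the weights, stationarity and overlap. Since $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$,
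$$\mathrm E\{(1+Z_j)^{-1}\mid\mathcal G_j\}\le\exp\{-\mathcal I(w^{(j)},h)+C\|h\|_2^2\}.$$
It follows that
$$Y_B(h)^{-1}\exp\Big\{\sum_j\mathcal I(w^{(j)},h)-CB\|h\|_2^2\Big\}$$
has expectation at most one. With probability at least $1-K/N^2$, it is at most $N^2/\varpi(h)$ for all runs and bets simultaneously.

By Lemma B.1, the selected run passes with probability at least $1-1/N$. In that case $Y_B(h)\le N/\varpi(h)$ for every $h$.

The imbalance is affine in the weight, and a bet at level $l$ has $\log\{1/\varpi(h)\}\le C\epsilon_l^{-p}$. On the intersection of the two events, therefore,
$$\vartheta\,\mathcal I(\widehat w,g)\le C\vartheta^2\|g\|_2^2+C\epsilon_l^{-p}/B.$$
Give $\vartheta$ the sign of the imbalance, and take $|\vartheta|$ within a factor of two of
$$\min\big\{\vartheta_0,\ (\epsilon_l^{-p}/B)^{1/2}/\|g\|_2\big\}.$$
This minimum is at least $cN^{-1/2}$, so the grid contains such a value. The claim follows. ∎

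## Appendix C. Technical Proofs in Section 5

### C.1 Proof of Theorem 5.1

*Step 1: bias.* Work on the events of Propositions 4.1 and 4.2. Choose $f_l\in\mathcal F_{\epsilon_l}$ within $\epsilon_l$ of $Q^*$, and write
$$\widehat Q-Q^*=(\widehat Q-f_0)+\sum_{l=1}^{l_*}(f_{l-1}-f_l)+(f_{l_*}-Q^*).$$
We have $B\ge cn/\log N$, $\epsilon_l^{-p}\le Cn$ and $l_*\le C\log N$.

The first term has $L_2$ norm at most $C(\epsilon+\epsilon^{(1+\alpha)/2})$. Its imbalance is therefore at most
$$C\log N\,(\epsilon^{1-p/2}n^{-1/2}+\epsilon^{1+\alpha})$$
in absolute value. The $l$th summand belongs to $\epsilon_l\mathcal D_l$ and contributes at most $C(\log N)\epsilon_l^{1-p/2}n^{-1/2}$. The last term contributes at most $Cn^{-1/p}$.

The sequence $\epsilon_l^{1-p/2}$ is monotone, so its largest value is at an endpoint. The terms of (2) involving $G$ are at most $C\,\mathrm EG(S_0)$ in absolute value. Hence
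$$|\mathrm E\psi-\eta^*|\le C(\log N)^2\big\{\epsilon^{1+\alpha}+\epsilon^{1-p/2}n^{-1/2}+n^{-1/p}\big\}.\tag{11}$$
For $p<2$, the middle term in braces is $O(N^{-1/2-c})$. For $p\ge2$, it is at most $n^{-1/p}$. If $p<\min(2,\alpha)$, the whole bound is $o(N^{-1/2})$.

*Step 2: variance.* The score $\psi$ is bounded by $C$. The variance of $\psi-c_a$ is a quadratic in at most $LK$ coefficients, each bounded by $K$, and the associated features are bounded. Bounding the sample covariances one at a time gives
$$\mathrm E\sup_a\big|\widehat{\operatorname{var}}(\psi-c_a)-\operatorname{var}(\psi-c_a)\big|\le CK^4/\sqrt n.\tag{12}$$
Let $\sigma_N^2$ be the variance of $\psi-c_{\widehat a}$ given the training data. Comparison with $a=0$ shows that $\mathrm E\sigma_N^2\le C$, and hence $\mathrm E\widehat\sigma^2\le C$. Together with (11), this proves the risk bound. The exceptional event contributes at most $CK/N$.

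*Step 3: normality.* Proposition 4.2 applied to $g=1$ shows that $1-(1-\gamma)\sum_t\mathrm E\widehat w_t$ tends to zero uniformly. Thus $\sum_t\mathrm E\widehat w_t^2\ge c$.

Given the states and actions of an episode, its rewards are independent, and under $\mathcal P_{v_0}$ each has variance at least $v_0$. Therefore $\sigma_N^2\ge c$ on the events above.

Given the training data, the evaluation scores are i.i.d. and bounded by $CK$. The Berry–Esseen error is $O(K/\sqrt{N})$, and Chebyshev's inequality gives $\widehat\sigma/\sigma_N\to1$ uniformly in probability. The bias is negligible by (11). ∎

### C.2 Proof of Theorem 5.3

Limits of random quantities are in probability at the fixed law $P$.

*Step 1: the pilot is consistent.* By uniqueness, $G\ge\Delta$ on $\{\widehat\pi\ne\pi^*\}$. Proposition 4.1 therefore gives $d_N:=f_b(\widehat\pi\ne\pi^*)\to0$. Couple the two policies until they first disagree. The density bounds preceding (3) then give
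$$\|u^{\widehat\pi}-u^*\|_1\le C\sum_t\gamma^t(t+1)\,d_N\to0.$$

Let $\Pi_K$ be conditional expectation under $\nu$ given the cell and the action. Let $\mathsf Ku$ be the $\nu$-density of the signed measure
$$E\mapsto\mathrm E\big[u(X_0)\mathbf 1\{(S_1,\pi^*(S_1))\in E\}\big].$$
Both operators have norm at most one on $L_1(\nu)$. By (4), the population pilot criterion for the policy $\pi^*$ is
$$\Gamma(u)=\|\Pi_K(I-\gamma\mathsf K)(u^*-u)\|_1.$$
Replacing $\pi^*$ by $\widehat\pi$ changes this by at most $Cd_N$. Each summand of the criterion is the absolute value of an affine function of the $O(K)$ values of $u$. So passing to the sample changes it by $O_P(K^2/\sqrt n)$, uniformly in $u$.

Put $r_K=\|u^*-\Pi_Ku^*\|_1$, which tends to zero by martingale convergence. We have $\Gamma(\Pi_Ku^*)\le2r_K$, while every step function satisfies
$$\Gamma(u)\ge(1-\gamma)\|u-u^*\|_1-r_K.$$
It follows that $\|\widetilde u-u^*\|_1\to0$.

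*Step 2: the correction vanishes.* By Step 1 and Lemma B.1, each fixed run $m$ passes with probability tending to one. Hence $\widehat m\to\infty$.

In run $m$, put $\xi_j=\mathrm E(\sum_t|W_t^1[g_j]|\mid\mathcal G_j)$. This variable is bounded. By Theorem 3.1 and symmetry, its mean given the earlier rounds is at most $C/m$. Azuma's inequality shows that, with probability tending to one,
$$B^{-1}\sum_j\xi_j\le C/m+C\sqrt{\log N/B}\qquad\text{for all }m\le K.$$
Thus $\widehat w-[\widetilde u]\to0$ in $L_1(P)$. Since all nuisance functions are uniformly bounded, $\psi-\eta^*\to\phi$ in $L_2(P)$.

*Step 3: the adjustment converges.* The sets of admissible $c_a$ increase with $K$, and their union is dense in $\mathcal C$. By (12), $\mathrm E(\phi-c_{\widehat a})^2\to\mathrm E(\phi^{\rm st})^2$. Pythagoras' theorem gives $c_{\widehat a}\to\Pi_{\mathcal C}\phi$ in $L_2(P)$. The expansion now follows from conditional Chebyshev's inequality, (11), and $N'/N\to1$.

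*Step 4: scores of the stationary model.* Let $\mathsf P$ be the behavior transition operator on $L_2(f_b)$. By Assumption 2, $\mathsf P^k$ is Hilbert–Schmidt. Ergodicity and the Fredholm alternative make $I-\mathsf P$ invertible on mean-zero functions. The operator $\mathsf R=(I-\mathsf P^*)^{-1}$ is also bounded on mean-zero functions in $L_\infty$, because
$$\mathsf R=\sum_{j<k}\mathsf P^{*j}+\mathsf P^{*k}\mathsf R$$
and $\mathsf P^{*k}$ maps $L_2$ boundedly into $L_\infty$.

For a tilt $h$, put $\mathsf M_hy(s')=\mathrm E\{y(S)h\mid S'=s'\}$, which has mean zero. An invariant density $1+y$ for the tilted chain solves $y=\tau\mathsf R\mathsf M_h(1+y)$. A Neumann series gives $y=\tau\mathsf R\mathsf M_h1+O(\tau^2)$ in $L_\infty$. The episode score is therefore
$$\dot\ell_h=(\mathsf R\mathsf M_h1)(S_0)+\sum_{t=0}^Th_t,\qquad h_t=h(S_t,A_t,R_t,S_{t+1}).$$

Differentiating the linear Bellman equation for $\pi^*$ shows that its value has derivative
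$$\mathrm E\{V^*(S_0)(\mathsf R\mathsf M_h1)(S_0)\}+\mathrm E\{u^*(X_0)\delta_0(Q^*)h_0\}=\mathrm E(\phi\,\dot\ell_h).$$
The equality uses orthogonality of martingale differences.

The tilt moves $Q^*$ by $O(|\tau|)$ in sup norm. The statewise loss of $\pi^*$ under the tilted law is thus at most $C|\tau|\mathbf 1(\Delta\le C|\tau|)$. Occupancy ratios remain bounded, so its regret is $o(|\tau|)$. Hence $\phi$ is a gradient of $\eta^*$.

*Step 5: projection.* Let $\mathcal T$ be the closed span of the scores. Each variable (8) has mean zero along every submodel, so $\mathcal C\perp\mathcal T$.

Both $\phi$ and $\mathcal T$ lie in the closed space of variables $y(S_0)+\sum_th'_t$ with $\mathrm Ey=0$ and $\mathrm E(h'\mid S)=0$. Write the residual $\phi-\Pi_{\mathcal T}\phi$ in this form, and set $v=(I-\mathsf P)^{-1}y$. Orthogonality to every $\dot\ell_h$ reads
$$\mathrm E[\{v(S')+Lh'\}h]=0.$$
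Therefore $h'=-\{v(S')-\mathsf Pv(S)\}/L$, and the residual equals
$$\frac1L\sum_{t=0}^T\big[\{v(S_0)-v(S_{t+1})\}+\{\mathsf Pv(S_t)-\mathsf Pv(S_0)\}\big]\in\mathcal C.$$
It must then be $\Pi_{\mathcal C}\phi$. Thus $\Pi_{\mathcal T}\phi=\phi^{\rm st}$. ∎

## Appendix D. Technical Proofs in Section 6

In each case we construct two priors on $\mathcal P_{1/2}$. Their mixture laws for the data have total variation distance $o(1)$. With prior probability tending to one, their values of $\eta^*$ lie in two sets more than $2N^{-\theta}$ apart. An estimator with error below $N^{-\theta}$ would distinguish the priors, so this proves Theorem 6.1.

All rewards take values $\pm1$ and are specified by their means. These means have absolute value at most $1/2+o(1)$, which gives the variance condition. Every $f_b$ has finite support, and the MDP is defined arbitrarily off that support. Constants may now depend on $\theta$.

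Rescaled smooth bumps with flat tops give the following fact.

**Embedding.** There is $c_0>0$ with the following property. For every $M$, there are $M$ disjoint cubes in $[0,1]^d$ such that any function equal to $f_0(a)+f_1(i,a)$ on cube $i$, with $|f_0|\le1/2$ and $|f_1|\le c_0M^{-1/p}$, extends to a member of $\mathcal F$.

For $\theta>1/2$, use a single state and give both actions mean reward $0$, or both mean reward $3N^{-\theta}$. The Kullback–Leibler divergence is $O(N^{1-2\theta})\to0$. Sections D.1 and D.2 complete part (i), and Section D.3 proves part (ii).

### D.1 The Margin Exponent

Let $\theta>(1+\alpha)/(2+\alpha+p)$. Put $h=N^{-\tau}$, where
$$\frac1{2+\alpha+p}<\tau<\frac\theta{1+\alpha}.$$
Fix a large even integer $D$, and set $M=\lfloor ch^{-p}\rfloor$ and $q=(h/D)^\alpha$.

Take $M$ states of mass $q/M$ each, and one further state of mass $1-q$. Place them in distinct cubes. Actions are uniform, and successive states are independent draws from this law. The mean reward is $a\mu_i$ at state $i\le M$, and zero at the extra state.

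The $\mu_i$ are independent copies of $h(2Y/D-1)$, where $Y$ is $\mathrm{Binomial}(D,1/2)$. Under one prior $Y$ is conditioned to be even, and under the other to be odd.

Positive gaps are at least $4h/D$ and have total mass at most $q$, so Assumption 4 holds. Also $|Q^*|\le h/(1-\gamma)$, so the embedding applies when $c$ is small.

The two laws of $\mu_i$ share all moments of order below $D$. Their absolute means differ by $c_Dh$ with $c_D>0$, since
$$\Big|\sum_j(-1)^j\binom Dj\,|j-D/2|\Big|=2\binom{D-2}{D/2-1}.$$
The value $\eta^*=q\sum_i|\mu_i|/\{(1-\gamma)M\}$ has prior standard deviation $o(qh)$. Its two prior means differ by order $qh\gg N^{-\theta}$.

Condition on all states and actions, and let $n_i$ count the decisions at state $i$. Relative to fair signs, the rewards there have likelihood $\prod_l(1+\mu_iA_lR_l)$. Expand this product in the orthonormal basis of products of the signs $A_lR_l$. The difference of the two mixture densities has squared $L_2$ norm at most
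$$4\sum_{j\ge D}\binom{n_i}jh^{2j}.$$
Since $\mathrm E\binom{n_i}j\le(NLq/M)^j/j!$, the expectation of this bound is at most $Cz^D$, where
$$z=NLqh^2/M\le CN^{1-\tau(2+\alpha+p)}.$$
Summing over states bounds the total variation distance by $CMz^{D/2}$. This tends to zero for large $D$. ∎

### D.2 The Entropy Exponent

Let $\theta>1/p$. Choose $\tau>0$ with $(1+\tau)/p<\theta$, and an integer $r$ with $(r-1)(1+\tau)>r$. Put
$$M=\lfloor N^{1+\tau}\rfloor,\qquad D+1=r(L+1),\qquad h=cM^{-1/p}.$$

*Construction.* A state is a triple $(l,i,e)$ with layer $l\in\{0,\dots,D\}$, index $i\le M$ and sign $e=\pm1$. Each state has its own cube. Call $(l,i)$ its *node*. Under both priors, the nodes receive independent fair signs $\sigma_{l,i}$. The *type* of a state is $y=e\sigma_{l,i}$.

Actions are uniform, and the next node $(l',i')$ is uniform. The next sign $e'$ is chosen as follows.

- If $l'\ne l+1$, it is a fair sign.
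- If $l'=l+1$ and $l\ge1$, it makes $y'=y$.
- If $l'=1$ and $l=0$, it makes $y'=a$.

The uniform law is stationary, and the one-step density is at most $2$. The mean reward is
$$-\tfrac12\mathbf 1(a=-1)\pm hy\,\mathbf 1(l=D),$$
where the sign $\pm$ distinguishes the two priors.

*Values.* The policy that always plays $+1$ has $Q$-function within $h/(1-\gamma)$ of $-\frac12\mathbf 1(a=-1)$. It is therefore greedy for its own $Q$-function, hence optimal, with gaps of at least $1/4$. Assumptions 3 and 4 follow.

Under this policy, $y_t\mathbf 1(l_t=D)$ has conditional mean one if the last $D+1$ layers were $0,\dots,D$. Given any other sequence of layers, it has mean zero. Thus
$$\eta^*=\pm\frac{h\gamma^D}{(1-\gamma)(D+1)^{D+1}},$$
and $h\gg N^{-\theta}$.

*Indistinguishability.* Join two observed nodes whenever a transition from one to the other raises the layer by one. Let $\mathcal V$ be the union of the components that meet layer $D$.

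Suppose $\mathcal V$ avoids layer $0$. Reversing $\sigma$ on $\mathcal V$ preserves the prior and every transition factor in the likelihood, and it exchanges the two reward laws. The two mixture likelihoods then coincide.

Otherwise some component has at least $D+1$ nodes. Each episode visits at most $L+1$ nodes, so some $r$ episodes form a tree in which neighbors share a node. All observed nodes are independent and uniform. Removing leaves one at a time bounds the probability of this event by
$$r^{r-2}N^r\{(L+1)^2/M\}^{r-1}\to0.\qquad∎$$

### D.3 Windows Shorter Than $k$

It suffices to satisfy Assumption 2 with $k=L+1$. Choose $0<q<1/2$ and $\tau>0$ such that
$$(1+\tau)\frac{\log\{1/(\gamma q)\}}{\log(1/\beta)}<\theta,\qquad\text{and put}\quad D=\Big\lceil\frac{(1+\tau)\log N}{\log(1/\beta)}\Big\rceil.$$
Define
$$q_j=q\quad(0\le j\le L-2),\qquad q_{L-1}=\frac q{1-q},\qquad q_L=0,\qquad a_j=\prod_{i<j}q_i.$$
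These choices give
$$\sum_{j=r}^La_j(q-q_j)=a_{L-1}(q-q_{L-1}+q\,q_{L-1})=0\qquad(0\le r\le L-1).\tag{13}$$

*Step 1: dynamics.* A latent state $(x,j)$ has level $x\in\{0,\dots,D\}$ and age $j\in\{0,\dots,L\}$. The behavior policy plays $+1$ with probability $\beta$.

After action $+1$, the state *climbs* to $(x+1,j+1)$ with probability $q_{x,j}=q_j\mathbf 1(x<D)$. In all other cases it *restarts* from a law $\zeta$. Up to a common normalization, $\zeta$ gives mass $a_j$ to $(0,j)$ and mass $\beta^x$ to $(x,0)$ for $x\ge1$.

The law $f_b(x,j)\propto\beta^xa_j$ is stationary. Indeed, climbing reproduces its mass wherever $x,j\ge1$, and the remaining mass is proportional to $\zeta$.

Let $\mathsf C$ be the sub-Markov climbing kernel under the behavior policy. The stationary restart probability $\varrho$ is at least $1-\beta\ge1/2$, and $f_b=\varrho\sum_{r\ge0}\zeta\mathsf C^r$. Any $L+1$ consecutive transitions include a restart. Decomposing by the last restart gives
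$$\mathrm P(S_{L+1}\in\cdot\mid S_0)\le\sum_{r\ge0}\zeta\mathsf C^r\le2f_b.$$

*Step 2: rewards and values.* Under both hypotheses, action $-1$ has mean reward $-1/2$. Under the null, action $+1$ has mean reward zero on every transition, so $\eta^*=0$.

For the alternative, put $h=c(\gamma q)^D(D+1)^{-1/p}$. For $0\le x\le D+1$, define
$$V_x=h(\gamma q)^{-x}+\frac{\gamma(1-q)}{1-\gamma}\,h\,\mathrm E_{x'\sim\zeta}(\gamma q)^{-x'},\qquad \bar V=\mathrm E_{x\sim\zeta}V_x.$$
Direct substitution shows
$$V_x=\gamma qV_{x+1}+\gamma(1-q)\bar V,\qquad h\le V_x\le Cc\,(D+1)^{-1/p}.$$
After action $+1$, let the mean reward be zero on a climb, and on a restart let it be
$$\frac{\gamma(q-q_{x,j})(V_{x+1}-\bar V)}{1-q_{x,j}}.\tag{14}$$
The Bellman optimality equation is then solved by
$$Q^*((x,j),+1)=V_x,\qquad Q^*((x,j),-1)=-\tfrac12+\gamma\bar V.$$
So $Q^*$ does not depend on age, the gaps exceed $1/4$, and $\eta^*\ge h\gg N^{-\theta}$.

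*Step 3: hiding the ages.* Assign one cube to each level. Replace each latent state by $M$ copies, and select a copy uniformly at every visit. Under both priors, the copies are located at independent uniform points in the cube of their level. Assumptions 1, 2 and 4 are preserved, and the embedding gives Assumption 3 for small $c$.

Take $M=N^3$. With probability tending to one, all selected copy indices are distinct. On this event, the observed locations are independent and uniform in their cubes, given all latent states, actions and rewards. It therefore suffices to compare the laws of the levels, actions and rewards. We may also reveal which transitions are climbs.

Level $D$ is observed with probability at most $N(L+1)\beta^D\to0$. We show that the two laws agree off this event.

*Step 4: equality of the laws.* Cut each episode at its restarts. Every new piece begins with an independent draw from $\zeta$. Within a piece, only a final reward, earned on a restart after action $+1$, can have different laws under the two hypotheses. As rewards take values $\pm1$, it suffices to show that this reward has mean zero given the rest of the observed piece.

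Suppose first that the piece starts at time $0$ or at level $0$. Given its initial level, its initial age has law proportional to $a_j$. It makes $r\le L-1$ climbs before the restart. After these climbs, the age has law proportional to $a_j\mathbf 1(j\ge r)$. Conditioning on the restart multiplies this by $1-q_j$. By (14), the conditional mean reward is proportional to $\sum_{j\ge r}a_j(q-q_j)$, which vanishes by (13).

Any other piece starts with age $0$ at a time $t\ge1$. Its age is then at most $L-2$ at every observed decision. There $q_j=q$, and (14) vanishes.

The two mixture laws therefore have total variation distance $o(1)$. This proves part (ii) and completes the proof of Theorem 6.1. ∎
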